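\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathbf X}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Sharp dimension thresholds and a minimax optimal extrapolation for the bag of little fast and robust bootstraps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The bag of little fast and robust bootstraps (BLFRB) estimates the sampling distribution of an estimator based on $n$ observations from bags of only $b$ observations. It is known to be consistent in fixed dimension. We determine its accuracy, uniformly over linear contrasts, when the dimension $d$ grows. If the fixed-point map is linear in the empirical measure, the error of one bag is $O(\sqrt{d/b})$. For MM-regression this rate is exact, so consistency holds if and only if $d=o(b)$. The reweighted implementation proposed originally has a second sharp threshold, $d^3=o(nb)$. We then introduce an extrapolation step inside each bag. For smooth losses, $s$ extrapolated bags have error $O(\sqrt{d/(sb)})$ as soon as $b$ exceeds $d$ by a fixed power of $\log n$. This rate cannot be improved even by a method that pools all $sb$ observations.
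\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{arge} data sets are usually stored on many computing nodes, and the models fitted to them often have many parameters. A node may then hold few observations per parameter even though the whole data set holds very many. It is important to know how small the local samples may be before the uncertainty estimates computed from them become unreliable.

The bag of little bootstraps (BLB) \cite{BLB} resamples within small subsets of the data, called bags, and averages the results. It is easy to distribute, but it refits the estimator for every resample. The fast and robust bootstrap (FRB) \cite{FRB02,FRB08} replaces each refit by one corrected fixed-point step, but it works on the whole sample. Basiri, Ollila and Koivunen \cite{BOK} combined the two into the BLFRB. Their main theorem states that the replicas from one bag have the correct limit law as the sample size $n$ and the bag size $b$ grow. The dimension is fixed and no rate is given. The finer analysis of BLB in \cite{BLB} is also for fixed dimension, and it requires $b\gtrsim\sqrt n$ for full-sample accuracy.

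In this paper we replace the limit theorem of \cite{BOK} by sharp results in growing dimension $d$. First, for a class of bounded estimating equations, one bag has error at most $C\sqrt{d/b}$ over all linear contrasts. The class includes MM-regression with Tukey's loss and estimated scale, for which we prove a matching lower bound. Second, the choice of fixed-point map matters. With $b=n^\gamma$ and $1/2<\gamma<1$, the reweighted map of \cite{BOK} is uniformly consistent exactly when $d=o(n^{(1+\gamma)/3})$, whereas a linear map allows $d=o(n^\gamma)$. Third, for smooth losses an extrapolated BLFRB attains the full-sample minimax rate $\sqrt{d/n}$ with bags of size $d\,\mathrm{polylog}(n)$. The nodes do not communicate before the final average.

Section \ref{sec:rel} reviews related methods and Section \ref{sec:meth} defines the procedures. Section \ref{sec:prop} states the results, Section \ref{sec:num} illustrates them, and Section \ref{sec:conc} sums up. All proofs are in the Appendix.

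\section{Related bootstrap methods}\label{sec:rel}
\subsection{Bag of little fast and robust bootstraps}
Let $\X=(x_1,\dots,x_n)$ be i.i.d. with law $P$, and let $\hat\theta_n\in\R^d$ solve a fixed-point equation $\theta=\mathcal Q(\theta;\X)$. A bag $\check\X$ consists of $b$ observations drawn without replacement, and $\hat\theta_b$ is the estimate computed from it. A resample $\X^*$ consists of $n$ draws with replacement from $\check\X$. The BLFRB replica is
\begin{equation}\label{frb}
\hat\theta^{R*}=\hat\theta_b+[I-\nabla\mathcal Q(\hat\theta_b;\check\X)]^{-1}\{\mathcal Q(\hat\theta_b;\X^*)-\hat\theta_b\}.
\end{equation}
A summary of the replicas, such as their covariance, is averaged over $s$ disjoint bags. By \cite[Theorem IV.1]{BOK}, $\sqrt n(\hat\theta^{R*}-\hat\theta_b)$ and $\sqrt n(\hat\theta_n-\theta_0)$ have the same limit law for a fixed Hadamard differentiable functional with a smooth map $\mathcal Q$.

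\subsection{Rates and growing dimension}
For unstudentized statistics in fixed dimension, the BLB error bound is of order $(sb)^{-1/2}+b^{-1}$; see \cite[Theorem 3]{BLB} and the remark after it. The second term is a bias, which averaging does not reduce. The distributed bootstrap of \cite{YCC} gives sup-norm confidence regions in growing dimension. It uses rounds of communication and, for generalized linear models, local samples larger than $d^4$.

Classical normal approximations for regression M-estimators allow $d$ up to about $n^{2/3}$ \cite{Por,Mam}. For S- and MM-estimators, \cite{Smu} essentially requires $d^3=o(n)$. For general estimating equations, \cite{Lin} identifies a bias of order $d/n$ and justifies the jackknife for $d$ up to about $n^{2/3}$. When $d$ is proportional to $n$, normality is known for convex losses and Gaussian designs \cite{BSZ}, but standard bootstraps fail \cite{EKP}.

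\subsection{Extrapolation}
Bickel and Yahav \cite{BY} applied Richardson extrapolation to the bootstrap, and \cite{WZW} applies the jackknife within subsamples. High-order extrapolation over sample sizes is developed in \cite{JH,Kol,KL}; see \cite{CK} for recent work on debiasing. We borrow from this literature the fact that the expectation of a polynomial in a mean of $m$ observations is a polynomial in $1/m$. The usual analysis then expands a smooth functional around a well-estimated mean. That step is not available here, because the relevant means are high-order tensors that are not estimated consistently when $b$ is close to $d$. We use analytic continuation instead, controlled by a leave-one-out argument of the kind used in \cite{EK,MWCC}.

\section{Linear and extrapolated BLFRB}\label{sec:meth}
Suppose that each observation $x$ determines a $q\times d$ matrix $Z$ and a map $\Psi_x:\R^q\to\R^q$. The number $q$ is fixed and $d$ may grow. Let $G(\theta;\X)$ be the sample average of $Z^\top\Psi_x(Z\theta)$, and let the estimator be a root of $G$. Generalized linear models have $q=1$. An estimating equation in fixed dimension has $Z=I$.

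With the map $\mathcal Q=\theta+G$, equation \eqref{frb} gives the \emph{linear replica}
\begin{equation}\label{lin}
\hat\theta^{R*}=\hat\theta_b+\hat H^{-1}G(\hat\theta_b;\X^*),\qquad \hat H=-\nabla G(\hat\theta_b;\check\X).
\end{equation}
It is a bag version of the linearized estimating function bootstrap \cite{HK}. The conditional covariance of $\sqrt n\,\hat\theta^{R*}$ is
\begin{equation}\label{cov}
\hat V(\check\X)=\hat H^{-1}\hat M\hat H^{-\top},
\end{equation}
where $\hat M$ is the bag average of $Z^\top\Psi_x(Z\hat\theta_b)\Psi_x(Z\hat\theta_b)^\top Z$.

Algorithm \ref{alg} extrapolates \eqref{cov} to infinite bag size before averaging. The sizes of the fits in one bag add up to at most $b\sum_jj^{-4}<1.09\,b$.

\begin{algorithm}[h]
\nl Draw $s$ disjoint bags of size $b$. Put $D=\lceil\log n\rceil$ and, for $1\le j\le D$,
$b_j=\lfloor b/j^4\rfloor$ and $\alpha_j=\prod_{l\le D,\,l\ne j}b_j/(b_j-b_l)$\;
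\For{each bag $k$}{
\nl For each $j$, fit the estimator to the first $b_j$ points of the bag, and let $\hat V_{k,j}$ be their matrix \eqref{cov}\;
\nl Return $\sum_j\alpha_j\hat V_{k,j}$\;}
\nl Let $\bar V$ be the average of the returned matrices. For a contrast $a$, report the normal law with mean $0$ and variance $\max(a^\top\bar Va,0)$.
\caption{Extrapolated BLFRB}\label{alg}
\end{algorithm}

\subsection{MM-estimator of linear regression}\label{sec:mm}
Let $y=z^\top\beta_0+e$ with $z\in\R^p$. We make the following assumptions.
\begin{itemize}
\item The error $e$ is independent of $z$. Its density $f$ is even, continuous and strictly decreasing on $[0,\infty)$. No moments are required.
\item The matrix $\Sigma=\E zz^\top$ is invertible, and $\E\exp\{(u^\top\Sigma^{-1/2}z)^2/K^2\}\le2$ for all unit vectors $u$.
\item The losses $\rho_0,\rho_1$ are even, vanish at $0$, increase strictly up to a finite cutoff and are constant beyond it. Their second derivatives are Lipschitz.
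\end{itemize}
Tukey's loss is allowed. Put $\nu=\rho_0(\infty)/2$. The M-scale of $\beta$ is the value of $\sigma$ at which the sample mean of $\rho_0((y-z^\top\beta)/\sigma)$ equals $\nu$. The S-estimate $\tilde\beta$ minimizes the M-scale, and $\hat\sigma$ is the minimum. The MM-estimate $\hat\beta$ minimizes the sample mean of $\rho_1((y-z^\top\beta)/\hat\sigma)$ \cite{Yoh}. Ties are broken equivariantly.

This is an instance of our setting with $\theta=(\beta,\tilde\beta,\sigma)$, $d=2p+1$, $q=3$, $Z=\operatorname{diag}(z^\top,z^\top,1)$ and
\begin{equation}\label{psi}
\Psi_x(v)=\Big(\rho_1'\big(\tfrac{y-v_1}{v_3}\big),\ \rho_0'\big(\tfrac{y-v_2}{v_3}\big),\ \rho_0\big(\tfrac{y-v_2}{v_3}\big)-\nu\Big)^\top .
\end{equation}
The implementation in \cite{BOK,FRB02} uses a weighted least squares map for $\beta$. Put $\chi(r,\sigma)=\rho_1'(r/\sigma)$ and $\omega(r,\sigma)=\chi(r,\sigma)/r$, evaluated at $r=y-z^\top\hat\beta_b$ and $\sigma=\hat\sigma_b$. Let $A$ and $A^*$ be the averages of $\omega zz^\top$ over $\check\X$ and $\X^*$, and let $G_1^*$ be the average of $\chi z$ over $\X^*$. The one-step update of $\beta$ is $(A^*)^{-1}G_1^*$, and \eqref{frb} multiplies it by $\hat H_{11}^{-1}A$, where $\hat H_{11}$ is the leading $p\times p$ block of $\hat H$. The scale correction is the same as in \eqref{lin}. Hence this \emph{reweighted replica} of $\beta$ equals the linear replica plus
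\begin{equation}\label{rw}
-\hat H_{11}^{-1}(A^*-A)(A^*)^{-1}G_1^* .
\end{equation}

\section{Statistical properties}\label{sec:prop}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Put $\psi_x(v)=\Psi_x(Z\theta_0+v)$ and
\[
H=-\E Z^\top\psi_x'(0)Z,\qquad M=\E Z^\top\psi_x(0)\psi_x(0)^\top Z,\qquad V=H^{-1}MH^{-\top}.
\]
Let $S\subset\R^d$ be the subspace of contrasts of interest. Our conditions are as follows.
\begin{itemize}
\item[(A1)] $\E\exp(|Zu|^2/K^2)\le2$ for all unit vectors $u$.
\item[(A2)] $\psi_x$ and $\psi_x'$ are bounded by $K$, and $\psi_x'$ is $K$-Lipschitz.
\item[(A3)] $\E Z^\top\psi_x(0)=0$, $\|H^{-1}\|\le K$, and $a^\top Va\ge1/K$ for all unit $a\in S$.
\item[(A4)] For every $r>0$ there is $c_r>0$ such that, if $d\le c_rm$, the estimate from $m$ observations is a root of $G$ within distance $r$ of $\theta_0$ with probability at least $1-e^{-c_rm}$.
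\end{itemize}
For the extrapolation we also need Gevrey smoothness of some order $g\ge1$.
\begin{itemize}
\item[(A5)] $\|\psi_x^{(j)}(v)\|\le K^{j+1}(j!)^g$ for all $j\ge0$ and $|v|\le1/K$.
\end{itemize}
Positive constants $c,C$ depend only on $q$, $K$, $(c_r)$ and $g$. For MM-regression they depend only on $K$, $f$ and the losses.

\subsection{Statistical convergence}
For a deterministic centering vector $B_n$, let
$F_{n,a}(t)=\Pr\{\sqrt n\,a^\top(\hat\theta_n-\theta_0-B_n)\le t\}$. The error of an estimated family $\hat F=(\hat F_a)$ is
\[
\Delta(\hat F)=\sup_{a\in S,\,|a|=1}\ \sup_t|\hat F_a(t)-F_{n,a}(t)| .
\]
Let $\hat F^{\rm lin}_a$ and $\hat F^{\rm rw}_a$ be the conditional distribution functions of $\sqrt n\,a^\top(\hat\theta^{R*}-\hat\theta_b)$ in one bag, for the linear and reweighted replicas. Let $\hat F^{\rm ext}$ be the output of Algorithm \ref{alg}. An undefined increment or covariance is set to zero.

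\begin{theo}\label{t1}
Under (A1)--(A4) there is a vector $B_n$ with $|B_n|\le Cd/n$ such that, for all $d$ and all $b\le n$,
\[
\E\,\Delta(\hat F^{\rm lin})\le C\sqrt{d/b}.
\]
\end{theo}

The vector $B_n$ is the bias of the full-sample estimator, up to truncation on a rare event, and we use it from now on. Omitting it adds at most $Cd/\sqrt n$ to the bound. For fixed $d$ we obtain the conclusion of \cite[Theorem IV.1]{BOK} with the rate $b^{-1/2}$.

\begin{theo}\label{t2}
Assume (A1)--(A5), $sb\le n$ and $b\ge d(\log n)^{4g+18}$. Then
\[
\E\min(1,\|\bar V-V\|)+\E\,\Delta(\hat F^{\rm ext})\le C\sqrt{d/(sb)} .
\]
In particular, $s=\lfloor n/b\rfloor$ gives the rate $\sqrt{d/n}$.
\end{theo}

Thus in fixed dimension, bags of polylogarithmic size give the rate $n^{-1/2}$, for which the bound of \cite{BLB} needs $b\gtrsim\sqrt n$. In regression the condition on $b$ is optimal up to the logarithmic factor, since a bag with fewer than $p$ points does not determine a fit.

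\begin{theo}\label{t3}
In the model of Section \ref{sec:mm}, let $S$ be the space of contrasts of $\beta$. In coordinates with $\Sigma=I$, conditions (A1)--(A4) hold, and $a^\top B_n=0$ for all $a\in S$. If also $\sup_t|\rho_k^{(j)}(t)|\le C^{j+1}(j!)^g$ for $k=0,1$ and all $j$, then (A5) holds.
\end{theo}

Here \eqref{psi} is understood with $v_3$ smoothly truncated outside a neighborhood of the population scale. The error $\Delta$ does not depend on the coordinates. Hence Theorems \ref{t1} and \ref{t2} apply to the law of $\sqrt n(\hat\beta_n-\beta_0)$ itself, for every $\Sigma$. An example with $g=2$ is the loss equal to $1-\exp\{-t^2/(t_0^2-t^2)\}$ for $|t|<t_0$ and to $1$ elsewhere.

\subsection{Optimality and dimension thresholds}
\begin{theo}\label{t4}
Consider MM-regression with $z\sim N(0,\Sigma)$ and $p\le c_0n$, where $c_0$ is a small constant. Let $\hat F$ be any estimate computed from $m\le n$ of the observations. Then for some $\Sigma$ with $I\preceq\Sigma\preceq2I$,
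\[
\Pr\big\{\Delta(\hat F)\ge c\min(1,\sqrt{p/m})\big\}\ge1/4 .
\]
If $\hat F$ is affine equivariant, as the three estimates above are, this holds for every $\Sigma$.
\end{theo}

Taking $m=b$ shows that Theorem \ref{t1} is sharp and that $\Delta(\hat F^{\rm lin})\to0$ in probability if and only if $p=o(b)$. Taking $m=sb$ shows that Algorithm \ref{alg} attains the minimax rate. The reweighted replica has a second threshold.

\begin{theo}\label{t5}
Consider MM-regression with $n\to\infty$, $p\le b$ and $b\log^2n=o(n)$.
\begin{itemize}
\item[(a)] If $p=o(b)$ and $p^3=o(nb)$, then $\Delta(\hat F^{\rm rw})\to0$ in probability.
\item[(b)] If $z\sim N(0,\Sigma)$, both conditions are necessary.
\item[(c)] If $z\sim N(0,\Sigma)$ and $p=o(b)$, then $\sup_t|\hat F^{\rm rw}_{a}(t)-F_{n,a}(t)|\to0$ in probability along every deterministic sequence of unit contrasts $a$.
\end{itemize}
\end{theo}

The proof shows that resampling the weight matrix shifts the replicas by order $\sqrt{p^3/(nb)}$ standard errors, in a direction that depends on the bag. Keeping $A$ fixed removes the shift. It also avoids solving a new linear system for each resample.

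\section{Numerical examples}\label{sec:num}
The examples in this section are exact calculations. Table \ref{tab} evaluates the theorems for the bag sizes used in \cite{BOK}. The last row assumes smooth losses and $s=\lfloor n/b\rfloor$.

\begin{table}[h]
\caption{Powers of $n$ for MM-regression with Gaussian design and $b=\lfloor n^\gamma\rfloor$}\label{tab}
\centering
\begin{tabular}{l|cccc}
 &$\gamma=0.6$&$\gamma=0.7$&$\gamma=0.8$&$\gamma=0.9$\\\hline
Critical dimension, reweighted replica&$0.533$&$0.567$&$0.600$&$0.633$\\
Critical dimension, linear replica&$0.600$&$0.700$&$0.800$&$0.900$\\
Error at $p=\sqrt n$, one linear bag&$-0.05$&$-0.10$&$-0.15$&$-0.20$\\
Error at $p=\sqrt n$, Algorithm \ref{alg}&$-0.25$&$-0.25$&$-0.25$&$-0.25$
\end{tabular}
\end{table}

Plain averaging cannot replace the extrapolation in Theorem \ref{t2}. Consider the mean of observations that are $\pm1$ with equal probabilities, so that $V=1$. On $m$ points, \eqref{cov} equals $1-\bar x^2$ and has expectation $1-1/m$. The plain average therefore has bias $-1/b$ for every $s$, and it reaches accuracy $n^{-1/2}$ only if $b\gtrsim\sqrt n$. The extrapolated matrix $\bar V$ is unbiased in this example.

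\section{Conclusion}\label{sec:conc}
We found the exact accuracy of a linear BLFRB bag for MM-regression, and the dimension thresholds of the linear and reweighted replicas. Extrapolation within bags gives the minimax rate of the pooled data with nearly minimal bag size. Our conditions require bounded scores, so they do not cover every functional allowed in \cite{BOK}. Tukey's loss is covered by all the results except Theorem \ref{t2}. The logarithmic exponent in that theorem has not been optimized and is too large to guide the choice of $b$ in practice.

\appendices
\section{Proofs}
Translate the parameter so that $\theta_0=0$, and drop the subscript $x$. Let $\PP_m$ be the empirical measure of $m$ i.i.d. observations. Disjoint bags are independent samples of this kind. Put
\[
G_m(\delta)=\PP_mZ^\top\psi(Z\delta),\quad H_m(\delta)=-\nabla G_m(\delta),\quad M_m(\delta)=\PP_mZ^\top(\psi\psi^\top)(Z\delta)Z .
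\]
For $u\ge0$ let $\epsilon=\sqrt{(d+u)/m}$. We use Hoeffding's and Bernstein's inequalities on a $1/4$-net of the sphere with at most $9^d$ points \cite{Ver}. They show that each of the bounds
\begin{equation}\label{basic}
\|Z\|^2\le C(d+u),\qquad |G_m(0)|\le C\epsilon,\qquad\|(\PP_m-P)Z^\top FZ\|\le C\eta(\epsilon+\epsilon^2)
\end{equation}
holds with probability at least $1-2e^{-u}$. Here $F=F_x$ is any matrix with $\|F_x\|\le\eta$. In particular $\E\|Z\|^k\le(Ckd)^{k/2}$ for $k\ge1$. Splitting according to whether $\|Z\|^2$ exceeds a large multiple of $d$ gives, for fixed $k$ and $m\ge d$,
\begin{equation}\label{trunc}
\E\big\|\PP_m(\|Z\|^kZ^\top Z)\big\|\le Cd^{k/2}.
\end{equation}
We also use the Cauchy--Schwarz inequality in the form
\begin{equation}\label{cs}
|\PP_mZ^\top\xi|^2\le\|\PP_mZ^\top Z\|\;\PP_m|\xi|^2 .
\end{equation}

\begin{lem}\label{l1}
Let $F_x(v)$ be a $q\times q$ matrix function that is bounded and Lipschitz in $v$, uniformly in $x$. If $\epsilon\le1$, then with probability at least $1-Ce^{-u}$,
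\[
\|\PP_mZ^\top F(Z\delta)Z-PZ^\top F(0)Z\|\le C(\epsilon+|\delta|)\quad\text{for all }\delta .
\]
\end{lem}

\textbf{Proof of Lemma \ref{l1}}: By \eqref{basic} we may assume that the bound holds at $\delta=0$ and that $\|\PP_mZ^\top Z\|\le C$. For an index set $J$ and a unit vector $v$, (A1) gives $\Pr(\sum_{i\in J}|Z_iv|^2>K^2t)\le2^{|J|}e^{-t}$. A union bound over $J$ and the net shows that, with probability at least $1-e^{-u}$, all $J$ satisfy
\[
\Big\|\frac1m\sum_{i\in J}Z_i^\top Z_i\Big\|\le C\Big(\epsilon^2+\frac{|J|}m\log\frac{em}{|J|}\Big)\le C\big(\epsilon^2+(|J|/m)^{3/4}\big).
\]
The set $J_t=\{i:|Z_i\delta|>t\}$ has $|J_t|/m\le\min(1,C|\delta|^2/t^2)$. The change from $0$ to $\delta$ therefore has norm at most
\[
C\|\PP_m\min(1,|Z\delta|)Z^\top Z\|\le C\int_0^1\big\{\epsilon^2+\min(1,|\delta|/t)^{3/2}\big\}dt\le C(\epsilon^2+|\delta|).\quad\square
\]

Fix a small constant $r_0$ and a large constant $C_0$. Let $\Omega_m$ be the event
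\[
\|\PP_mZ^\top Z\|\le C_0,\qquad|H^{-1}G_m(0)|\le r_0/8,\qquad\sup_{|\delta|\le r_0}\|H^{-1}H_m(\delta)-I\|\le1/2 .
\]
If $d\le cm$, then $\Pr(\Omega_m^c)\le Ce^{-cm}$ by \eqref{basic} and Lemma \ref{l1}. On $\Omega_m$, the map $\delta\mapsto\delta+H^{-1}G_m(\delta)$ is a $1/2$-contraction of the ball of radius $r_0$. Thus $G_m$ has a unique root $\delta_m$ in this ball, $|\delta_m|\le2|H^{-1}G_m(0)|\le r_0/4$, and in the ball
\begin{equation}\label{inv}
|\delta-\delta'|\le C|G_m(\delta)-G_m(\delta')| .
\end{equation}
Put $V_m=H_m(\delta_m)^{-1}M_m(\delta_m)H_m(\delta_m)^{-\top}$ on $\Omega_m$. Off $\Omega_m$ put $\delta_m=0$ and $V_m=V$. By (A4), the actual estimate and its matrix \eqref{cov} equal $\delta_m$ and $V_m$ with probability at least $1-Ce^{-cm}$. The three variables below are bounded, so integrating the tails in \eqref{basic} and Lemma \ref{l1} gives
\begin{equation}\label{mom}
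\E|\delta_m|^4+\E\|V_m-V\|^4+\E1_{\Omega_m}\|H_m(\delta_m)^{-1}-H^{-1}\|^4\le C(d/m)^2 .
\end{equation}

\begin{lem}\label{l2}
Let $d\le cm$, $\ell(x)=H^{-1}Z^\top\psi(0)$ and $R=a^\top(\delta_m-\PP_m\ell)$, where $|a|=1$. Let $\E_i$ integrate over $x_i$ only. Then
\[
\E(R-\E_iR)^2\le Cd/m^3,\qquad|\E\delta_m|\le Cd/m .
\]
\end{lem}

\textbf{Proof of Lemma \ref{l2}}: Take $i=m$ and work on $\Omega_m\cap\Omega_{m-1}$. The complement contributes at most $Ce^{-cm}$ to the required moments. Put
\[
\delta'=\delta_{m-1},\quad H'=H_{m-1}(\delta'),\quad w=\psi_{x_m}(Z_m\delta_m),\quad h=(H')^{-1}Z_m^\top w/(m-1).
\]
Since $G_{m-1}(\delta_m)=-Z_m^\top w/(m-1)$, inequality \eqref{inv} gives
\begin{equation}\label{loo}
|Z_m(\delta_m-\delta')|\le C\|Z_m\|^2/m .
\end{equation}
Also $|h|\le C/\sqrt m$, so $|\delta'+h|\le r_0$. Taylor's formula gives $G_{m-1}(\delta'+h)-G_{m-1}(\delta_m)=\PP_{m-1}Z^\top\xi$ with $|\xi|\le K|Zh|^2$. By \eqref{cs} and \eqref{inv},
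\[
|\delta_m-\delta'-h|^2\le Cm^{-4}\,\PP_{m-1}\|Z(H')^{-1}Z_m^\top\|^4 .
\]
Given the first $m-1$ observations, the $j$th summand has expectation at most $C\|Z_j\|^4$. Hence $\delta_m-\delta'-h$ has $L^2$ norm at most $Cd/m^2$. Next,
\[
a^\top\{(m-1)h-\ell(x_m)\}=a^\top\{(H')^{-1}-H^{-1}\}Z_m^\top w+a^\top H^{-1}Z_m^\top\{w-\psi_{x_m}(0)\}.
\]
The first term has $L^2$ norm at most $C\sqrt{d/m}$, by \eqref{mom} and the independence of $H'$ and $Z_m$. So does the second, since \eqref{mom} and \eqref{loo} bound the $L^4$ norm of $Z_m\delta_m$ by $C\sqrt{d/m}$. Therefore
$\E\{a^\top(\delta_m-\delta'-\ell(x_m)/m)\}^2\le Cd/m^3$.
The variable in braces differs from $R$ by a function of $x_1,\dots,x_{m-1}$. This proves the first claim.

By exchangeability, $\E1_{\Omega_m}a^\top H^{-1}Z_m^\top w=0$. By \eqref{loo}, replacing $1_{\Omega_m}w$ by $\psi_{x_m}(Z_m\delta')$ changes this expectation by $O(d/m)$. Taylor's formula and independence show that the new expectation is $-a^\top\E\delta'+O(\E|\delta'|^2)$. Thus $|\E\delta_{m-1}|\le Cd/m$, and we apply this with $m+1$ in place of $m$. $\square$

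\textbf{Proof of Theorem \ref{t1}}: Put $B_n=\E\delta_n$ if $d\le cn$, and $B_n=0$ otherwise. We may assume $d\le cb$, since $\Delta\le1$.

We use the following consequence of \cite[Theorem 2.1]{CS}. Let $W=\sum_i\xi_i(x_i)$ have centered summands and variance one. Let $U$ be a function of the sample, and let $U_i$ be a function of the sample without $x_i$. Then
\[
\sup_t|\Pr(W+U\le t)-\Phi(t)|\le6.1\sum_i\E|\xi_i|^3+\E|WU|+\sum_i\E|\xi_i(U-U_i)| .
\]
For a unit $a\in S$ put $\sigma_a^2=a^\top Va$. Take $\xi_i=a^\top\ell(x_i)/(\sigma_a\sqrt n)$, $U=\sqrt n(R-\E R)/\sigma_a$ and $U_i=\E_iU$. The Efron--Stein inequality and Lemma \ref{l2} give $\E U^2\le\sum_i\E(U-U_i)^2\le Cd/n$. By Cauchy--Schwarz,
\begin{equation}\label{be}
\sup_{a,t}|F_{n,a}(t)-\Phi(t/\sigma_a)|\le C\sqrt{d/n}.
\end{equation}

Except with probability $C\sqrt{d/b}$, the event $\Omega_b$ holds, $\hat\theta_b=\delta_b$, and $\|V_b-V\|\le1/(2K)$. Given such a bag, $\sqrt n\,a^\top(\hat\theta^{R*}-\hat\theta_b)$ is a normalized sum of $n$ centered i.i.d. variables. Their variance is $a^\top V_ba\ge1/(2K)$, and their third absolute moment is at most $C\|\PP_b(\|Z\|Z^\top Z)\|$. The Berry--Esseen theorem yields
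\[
\sup_{a,t}|\hat F^{\rm lin}_a(t)-\Phi(t/\sigma_a)|\le Cn^{-1/2}\big\|\PP_b(\|Z\|Z^\top Z)\big\|+C\|V_b-V\| .
\]
Take expectations and use \eqref{trunc}, \eqref{mom} and \eqref{be}. $\square$

The next lemma is the main step towards Theorem \ref{t2}. Write $L=\log n$.

\begin{lem}\label{l3}
Assume (A1)--(A3) and (A5). Let $n$ be large and $dL^{4g+13}\le m\le n$. There are a matrix polynomial $\pi$ of degree less than $D$ with $\pi(0)=V$, and a linear map $\Lambda$ of norm at most $C$, both deterministic and independent of $m$, such that
\begin{gather}
\|\E V_m-\pi(1/m)\|\le C/n,\label{poly}\\
V_m-V=\Lambda\big(\delta_m,H_m(0)-H,M_m(0)-M\big)+\Xi_m,\qquad\E\|\Xi_m\|^2\le\frac{Cd}{mL}.\label{expn}
\end{gather}
\end{lem}

\textbf{Proof of Lemma \ref{l3}}: Take $u=L^4$ in the definition of $\epsilon$. Put $\lambda=L^g$, $\varrho_0=L^{-2g-1}$ and $\varrho=L^3\epsilon$. Since $\epsilon^2\le2dL^4/m$, we have $\varrho\le\varrho_0$.

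\emph{Step 1: polynomial scores.} Let $\phi$ be the Taylor polynomial of $\psi$ at $0$ of degree $D$. By (A5), for real $|v|\le\varrho_0$,
\begin{equation}\label{tay}
|\psi(v)-\phi(v)|+\|\psi'(v)-\phi'(v)\|\le(C\lambda)^{D+1}\varrho_0^D\le n^{-2}.
\end{equation}
Extend $\phi$ to $\mathbb C^q$; transposes are never conjugated. Attach to each observation the pair of polynomials in $\delta\in\mathbb C^d$
\[
T_x=\big(Z^\top\phi(Z\delta),\ Z^\top(\phi\phi^\top)(Z\delta)Z\big),\qquad\text{and put }T_0=\E T_x=(\tilde G,\tilde M).
\]
The degree $j$ part of $\phi$ has multilinear norm at most $C(CD^{g-1})^j$. Also $\E|Zv|^j\le(C\sqrt j)^j$ for complex unit vectors $v$. Hence the degree $j$ parts of $\phi$, $\phi\phi^\top$, $\tilde G$ and $\tilde M$ have norm at most $C\lambda^j$. On balls of radius $\varrho_0$ these four polynomials are therefore bounded by $C$. Their parts of degree at least two have Lipschitz constant at most $C\lambda^2\varrho_0=C/L$ there. The affine part of $\tilde G$ is $-H\delta$.

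\emph{Step 2: construction of $\pi$.} Consider pairs $T=(T^1,T^2)$ of a vector and a matrix polynomial of degree at most $2D$, with norm $\sup_{|\delta|\le1}(|T^1|+\|\nabla T^1\|+\|T^2\|)$. If $\|T-T_0\|<c\varrho_0$, then $\delta\mapsto\delta+H^{-1}T^1(\delta)$ is a $1/2$-contraction of the complex ball of radius $\varrho_0$. So $T^1$ has a unique root in that ball. Let $\mathcal V(T)$ be the value of $(\nabla T^1)^{-1}T^2(\nabla T^1)^{-\top}$ at the root.

The map $\mathcal V$ is holomorphic and bounded by $C$, and $\mathcal V(T_0)=V$. By Cauchy's estimate, its homogeneous Taylor terms at $T_0$ satisfy $\|\mathcal V_j(T)\|\le C\{\|T\|/(c\varrho_0)\}^j$. Put $Y_m=\PP_mT_x-T_0$. Since $\|T_x\|\le\{C\lambda(1+\|Z\|)\}^{2D+2}$, the moment bound for $\|Z\|$ gives
\begin{equation}\label{crude}
\E\|\mathcal V_j(Y_m)\|^2\le e^{CL^3}\qquad(j\le D).
\end{equation}
For $j\ge1$, expand $\mathcal V_j(Y_m)$ multilinearly and group the index tuples by their pattern of ties. A pattern in which some index occurs only once has mean zero. Any other pattern has $k\le j/2$ distinct indices and contributes a fixed matrix times $m^{-j}m(m-1)\cdots(m-k+1)$. Thus $\E\mathcal V_j(Y_m)$ is a polynomial in $1/m$ of degree less than $j$ with no constant term. Define $\pi(1/m)=\sum_{j=0}^D\E\mathcal V_j(Y_m)$.

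\emph{Step 3: analytic continuation.} The norm of $Y_m$ need not be small. We show that nevertheless, with high probability, $t\mapsto\mathcal V(T_0+tY_m)$ continues to a bounded holomorphic function on $|t|<8$. Except with probability $Cne^{-u}$, the event $\Omega_m$ holds and
\begin{equation}\label{good}
|G_m(0)|+\|H_m(0)-H\|+\|M_m(0)-M\|\le C\epsilon,\qquad\max_i\|Z_i\|^2\le Cm\epsilon^2 .
\end{equation}
Work on this event. Let $N$ be the part of $\phi$ of degree at least two, and let $\Pi$ be the nearest-point projection onto $\{v\in\mathbb C^q:|v|\le\varrho\}$. Put $\bar\phi(v)=\psi(0)+\psi'(0)v+N(\Pi v)$. For complex $|t|\le8$ define
\[
\Gamma_t(\delta)=\delta+H^{-1}\big\{(1-t)\tilde G(\delta)+t\,\PP_mZ^\top\bar\phi(Z\delta)\big\}.
\]
Its linear term is $-tH^{-1}(H_m(0)-H)\delta$. By Step 1 and \eqref{cs}, its Lipschitz constant on $|\delta|\le\varrho$ is at most $C(\epsilon+1/L)\le1/2$. Also $|\Gamma_t(0)|\le C\epsilon$. Hence it has a unique fixed point $\delta(t)$ in that ball, with
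\[
|\delta(t)|\le C\epsilon,\qquad|\delta(t)-\delta(t')|\le C\varrho|t-t'| .
\]

We claim that the projection is inactive at $\delta(t)$. Delete the $i$th summand from $\PP_m$, keeping the factor $1/m$. By \eqref{good}, the bounds on $\PP_mZ^\top Z$, $G_m(0)$ and $H_m(0)$ remain true with larger constants. Whenever the sums without $x_i$ satisfy these bounds, let $\delta^{(i)}(t)$ be the corresponding fixed point; otherwise put $\delta^{(i)}(t)=0$. This vector is independent of $x_i$ and has norm at most $C\epsilon$. By (A1), except with probability $Cn^3e^{-u}$,
\[
|Z_i\delta^{(i)}(t)|\le CL^2\epsilon
\]
for all $i$ and all $t$ in a fixed $1/n$-net of the disc. The deleted summand then has norm at most $C\|Z_i\|/m$ at $\delta^{(i)}(t)$. By contraction, $|\delta(t)-\delta^{(i)}(t)|\le C\|Z_i\|/m$, and so $|Z_i\delta(t)|\le CL^2\epsilon+C\epsilon^2$ on the net. Passing to arbitrary $t$ adds at most $C\varrho/\sqrt n$. We obtain an event $\mathcal E$ with $\Pr(\mathcal E^c)\le Cn^3e^{-L^4}$ on which
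\begin{equation}\label{sup}
\max_i|Z_i\delta(t)|\le\varrho/2\qquad\text{for all }|t|\le8 .
\end{equation}

On $\mathcal E$, therefore, $\delta(t)$ is a root of the first component of $T_0+tY_m$. The Jacobian at this root is $-H+O(\epsilon+1/L)$. By continuity and the holomorphic implicit function theorem, $\delta(t)$ is holomorphic in $|t|<8$. Let $V(t)$ be the value of $(\nabla T^1)^{-1}T^2(\nabla T^1)^{-\top}$ at $\delta(t)$ for $T=T_0+tY_m$. It is holomorphic and bounded by $C$. For small $t$ it equals $\mathcal V(T_0+tY_m)$, by the uniqueness in Step 2. Cauchy's estimate now gives
\[
\Big\|V(1)-\sum_{j=0}^D\mathcal V_j(Y_m)\Big\|\le C8^{-D}\le Cn^{-2}\qquad\text{on }\mathcal E .
\]

\emph{Step 4: proof of \eqref{poly}.} The vector $\delta(1)$ is real, because $\Gamma_1$ preserves real vectors. On $\mathcal E$, \eqref{tay} and \eqref{sup} give $|G_m(\delta(1))|\le Cn^{-2}$. Hence $|\delta_m-\delta(1)|\le Cn^{-2}$ by \eqref{inv}. Since $\|Z_i\|\le C\sqrt n$, it follows that $\max_i|Z_i\delta_m|\le\varrho$ and, using \eqref{tay} again, $\|V_m-V(1)\|\le C/n$. The contribution of $\mathcal E^c$ to $\E V_m-\pi(1/m)$ is at most $e^{CL^3}\Pr(\mathcal E^c)^{1/2}\le1/n$, by \eqref{crude} and the boundedness of $V_m$.

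\emph{Step 5: proof of \eqref{expn}.} For real $v$ let $F(v)=\psi'(\Pi v)-\psi'(0)$. This function is $K$-Lipschitz and bounded by $K\varrho$. On $\mathcal E$ we have $H_m(\delta_m)-H_m(0)=-\PP_mZ^\top F(Z\delta_m)Z$. Apply \eqref{basic}, with $u+CdL$ in place of $u$, on an $n^{-3}$-net of the unit ball. After removing from $\mathcal E$ an event of probability $2e^{-u}$, we get
\[
\sup_{|\delta|\le1}\|(\PP_m-P)Z^\top F(Z\delta)Z\|\le C\varrho\,\epsilon\sqrt L .
\]
Moreover $\|F(v)-\psi''(0)[v]\|\le C|v|^2+C|v|1\{|v|>\varrho\}$. For $|\delta|\le C\epsilon$ we have $\Pr(|Z\delta|>\varrho)\le2e^{-cL^6}$, and hence
\[
PZ^\top F(Z\delta)Z=PZ^\top\psi''(0)[Z\delta]Z+O(\epsilon^2).
\]
The leading term is a linear function of $\delta$ of norm at most $C$. The same argument applies to $M_m$, with $\psi\psi^\top$ in place of $\psi'$. Linearizing $(H,M)\mapsto H^{-1}MH^{-\top}$ gives the decomposition in \eqref{expn}, and on $\mathcal E$
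\[
\|\Xi_m\|^2\le CL^7\epsilon^4\le CL^{15}(d/m)^2\le Cd/(mL).
\]
The complement is negligible because $\E\|\Xi_m\|^4\le Cd^4$. $\square$

\textbf{Proof of Theorem \ref{t2}}: We may assume that $n$ is large. Then all $b_j$ are at least $b/L^5$, so Lemma \ref{l3} applies to them. For $j\ne l$ we have $b|j^{-4}-l^{-4}|\ge bD^{-5}\ge2D$, and so $|b_j-b_l|\ge(1-\frac1{2D})\,b|j^{-4}-l^{-4}|$. Therefore
\[
|\alpha_j|\le2\prod_{l\ne j}\frac{l^2}{|l^2-j^2|}\prod_{l\ne j}\frac{l^2}{l^2+j^2}\le2\cdot\frac{2(D!)^2}{(D-j)!\,(D+j)!}\cdot2^{1-j}\le2^{3-j}.
\]
The $\alpha_j$ are the Lagrange weights at $0$ for the nodes $1/b_j$. Hence $\sum_j\alpha_j\pi(1/b_j)=V$, and \eqref{poly} gives $\|\sum_j\alpha_j\E V_{b_j}-V\|\le C/n$.

Fix $m=b_j$, center \eqref{expn}, and average it over the $s$ bags. The average of the centered vectors $\delta_m$ has expected norm at most $C\sqrt{d/(sm)}$, by independence and \eqref{mom}. The other two arguments of $\Lambda$ become empirical means of $sm$ observations, and they obey the same bound by \eqref{basic}. For independent centered $d\times d$ matrices $X_k$, symmetrization and \cite[Theorem 4.1.1]{Tro} give
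\[
\E\Big\|\sum_kX_k\Big\|\le C\sqrt{\log(2d)}\Big(\sum_k\E\|X_k\|^2\Big)^{1/2}.
\]
So the average of the centered remainders $\Xi_m$ also obeys that bound.

Except with probability $CnDe^{-cb_D}\le C/n$, every $\hat V_{k,j}$ equals the matrix $V_{b_j}$ of bag $k$. Consequently
\[
\E\min(1,\|\bar V-V\|)\le\frac Cn+C\sum_j2^{-j}j^2\sqrt{\frac d{sb}}\le C\sqrt{\frac d{sb}} .
\]
Finally, $\Delta(\hat F^{\rm ext})\le C\min(1,\|\bar V-V\|)+C\sqrt{d/n}$ by \eqref{be}. $\square$

\textbf{Proof of Theorem \ref{t3}}: By equivariance take $\beta_0=0$ and $\Sigma=I$. The population parameter is $(0,0,\sigma_*)$, where $\sigma_*$ is the unique solution of $\E\rho_0(e/\sigma_*)=\nu$. Condition (A1) is immediate. Condition (A2) holds because $\rho_0'$ and $\rho_1'$ have compact support and $v_3$ is truncated to stay near $\sigma_*$. For Gevrey losses, (A5) holds for the same reason, since composition with an analytic map preserves Gevrey bounds on compact sets.

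By symmetry of $e$, the matrix $H$ is block diagonal. Its blocks are $\sigma_*^{-1}$ times
\[
\E\rho_1''(e/\sigma_*)\,I,\qquad\E\rho_0''(e/\sigma_*)\,I,\qquad\E\{\rho_0'(e/\sigma_*)\,e/\sigma_*\}.
\]
They are positive, because $\E\rho_k''(e/\sigma)=-2\sigma\int_0^\infty\rho_k'(x/\sigma)\,df(x)>0$. The $\beta$-block of $V$ is $\tau^2I$, where $\tau^2=\sigma_*^2\E\rho_1'(e/\sigma_*)^2/\{\E\rho_1''(e/\sigma_*)\}^2>0$. This proves (A3).

For (A4), let $R_k(\beta,\sigma)=\E\rho_k((e-z^\top\beta)/\sigma)$. For $t>0$,
\[
\frac d{dt}\E\rho_k\Big(\frac{e-t}\sigma\Big)=\frac1\sigma\int_0^\infty\rho_k'(x/\sigma)\{f(x-t)-f(x+t)\}\,dx>0 .
\]
Hence $R_k(\beta,\sigma)\ge R_k(0,\sigma)$. The Paley--Zygmund inequality gives $\Pr(|z^\top\beta|\ge|\beta|/2)\ge c$, and therefore
\begin{equation}\label{sep}
\inf_{|\beta|\ge r}R_k(\beta,\sigma_*)\ge R_k(0,\sigma_*)+c(r),\qquad c(r)>0 .
\end{equation}
Also $R_k$ is $C$-Lipschitz for $\sigma$ near $\sigma_*$. The losses are mixtures of indicators of the sets $\{|y-z^\top\beta|>t\}$, which form a class of VC dimension at most $Cp$. By the VC and bounded differences inequalities, for any fixed $\eta>0$ the empirical risks are uniformly within $\eta$ of $R_k$ with probability at least $1-e^{-c(\eta)m}$, provided $p\le c(\eta)m$.

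Work on this event, and let $o(1)$ refer to $\eta\to0$, uniformly in $p$. Fix a small $h>0$. If $\eta$ is small enough, the empirical $\rho_0$-risk is below $\nu$ at $(0,\sigma_*+h)$ and above $\nu$ at $(\beta,\sigma_*-h)$ for all $\beta$. Thus $\hat\sigma=\sigma_*+o(1)$. It follows that $R_0(\tilde\beta,\sigma_*)\le R_0(0,\sigma_*)+o(1)$ and $R_1(\hat\beta,\sigma_*)\le R_1(0,\sigma_*)+o(1)$. By \eqref{sep}, both $\tilde\beta$ and $\hat\beta$ are $o(1)$. The same bounds confine near-minimizers to a compact set, so the minima exist. The vector $\tilde\beta$ also minimizes the empirical $\rho_0$-risk at scale $\hat\sigma$, so all three estimating equations hold. This proves (A4). It also shows that the truncation of $v_3$ matters only with probability $e^{-cm}$.

Reversing the signs of all errors preserves the law of the sample and the event $\Omega_n$, and it reverses the two regression blocks of $\delta_n$. These blocks therefore have mean zero. $\square$

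\textbf{Proof of Theorem \ref{t4}}: By equivariance and rotation invariance, $F_{n,a}(t)=F_n(t/\sqrt{a^\top\Sigma^{-1}a})$ for a single distribution function $F_n$. If $c_0$ is small, \eqref{be} gives $F_n(2\tau)-F_n(\tau)\ge0.1$. Put $\eta=\frac12\min(1,\sqrt{p/m})$ and $\Sigma_v=I+\eta vv^\top$ for $v\in\{\pm p^{-1/2}\}^p$. At most $C/\eta$ intervals of the form $(t,t\sqrt{1+\eta}\,]$ cover $(\tau,2\tau]$, so one of them has $F_n$-mass at least $2c\eta$. The contrast $a=v$ then shows that the target families under $I$ and under $\Sigma_v$ are at distance at least $2c\eta$.

We use the standard second moment calculation for a spiked covariance; see, e.g., \cite{BR}. Let $Q_0$ be the law of the $m$ observations under $I$, and let $Q_1$ be the uniform mixture of their laws under $\Sigma_v$. For independent uniform $v,v'$,
\[
\int\Big(\frac{dQ_1}{dQ_0}\Big)^2dQ_0=\E\{1-\eta^2(v^\top v')^2\}^{-m/2}\le\E e^{m\eta^2(v^\top v')^2}\le(1-2m\eta^2/p)^{-1/2}\le\sqrt2 .
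\]
So the total variation distance is less than $1/2$. Consider the test that accepts $Q_0$ when $\hat F$ is at distance less than $c\eta$ from the target under $I$. Its two error probabilities add up to at least $1/2$, and either error implies $\Delta(\hat F)\ge c\eta$. This proves the first claim. For an equivariant $\hat F$, the law of $\Delta(\hat F)$ does not depend on $\Sigma$. $\square$

\textbf{Proof of Theorem \ref{t5}}: The necessity of $p=o(b)$ follows from Theorem \ref{t4}. So assume $\kappa=p/b\to0$, and take $\Sigma=I$. Put $\zeta=\sqrt{p^3/(nb)}$, $p'=p+L$ and $\bar\omega=\E\omega(e,\sigma_*)>0$.

The function $w(t)=\rho_1'(t)/t=\int_0^1\rho_1''(xt)\,dx$ is Lipschitz with compact support, and so is $(w\rho_1')'=2w\rho_1''-w^2$. Thus Lemma \ref{l1} applies to $\omega$ and to the first derivatives of $\omega\chi$. It gives $\|A-\bar\omega I\|=O_P(\sqrt\kappa)$. With probability tending to one, $\hat H_{11}$, $\hat H_{11}^{-1}$ and $\PP_bzz^\top$ have norm at most $C$, and $\max_i|z_i|^2\le Cp'$. A star on $\E$ or $\Pr$ denotes conditioning on such a bag. The matrix Bernstein inequality \cite[Theorem 6.1.1]{Tro} and a direct calculation give
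\begin{equation}\label{star}
\E^*\|A^*-A\|\le C\sqrt{p'L/n}\to0,\qquad\E^*|\sqrt nG_1^*|^2\le Cp .
\end{equation}
Let $W^*$ be $\sqrt n$ times \eqref{rw}. Then $|W^*|=o_P(\sqrt p)$. For Gaussian $z$ the unconditional law of $W^*$ is rotation invariant, so $a^\top W^*=o_P(1)$ for deterministic unit vectors $a$. Together with Theorem \ref{t1}, this proves (c).

\emph{The shift.} By \eqref{star}, replacing $(A^*)^{-1}$ by $A^{-1}$ changes $W^*$ by $O_P(p'L\sqrt p/n)$ in norm. This is $o_P(1+\zeta)$, because $bL^2=o(n)$. After the replacement, with $v=\hat H_{11}^{-\top}a$, the variable $-a^\top W^*$ becomes
\[
n^{-3/2}\sum_{i,j\le n}X_i^\top Y_j,\qquad X_i=(\omega_i^*z_i^*z_i^{*\top}-A)v,\qquad Y_j=A^{-1}\chi_j^*z_j^* .
\]
The pairs $(X_i,Y_i)$ are conditionally i.i.d. and centered. The diagonal part has conditional variance at most $C(p'/n)^2$. The off-diagonal part has conditional variance at most $2\E^*(X_1^\top Y_2)^2/n\le Cp'/n$. The conditional mean is $n^{-1/2}v^\top\mu$, where
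\[
\mu=\PP_b\{\omega\chi\,(z^\top A^{-1}z)\,z\}.
\]
These bounds are uniform in $a$. Hence, for every $\eta>0$,
\begin{equation}\label{shift}
\sup_{|a|=1}{\Pr}^*\big\{|a^\top(W^*+n^{-1/2}\hat H_{11}^{-1}\mu)|>\eta(1+\zeta)\big\}\to0\quad\text{in probability}.
\end{equation}

\emph{Part (a).} In $\mu$, first replace $A^{-1}$ by $\bar\omega^{-1}I$, and then replace $\omega\chi$ by its value at $(e,\sigma_*)$. By \eqref{cs} and \eqref{trunc}, each replacement costs $O_P(p\sqrt\kappa)$. The resulting i.i.d. average is centered, because $\omega\chi$ is odd in $e$, and its second moment is at most $Cp^3/b$. So $n^{-1/2}|\mu|=O_P(\zeta)$. If $\zeta\to0$, then \eqref{shift}, Theorem \ref{t1} and \eqref{be} give (a).

\emph{Part (b).} Let $z$ be Gaussian, and pass to a subsequence on which $\zeta\ge\zeta_0>0$. Then $p^2\ge\zeta_0^2n/\kappa$, so $p\kappa\to\infty$ and $p'\le2p$. We show that $|\mu|\ge cp\sqrt\kappa$ with probability tending to one.

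Let $\mathcal G$ be the $b\times b$ Gram matrix of $U_i=z_iz_i^\top-I$ in the Frobenius inner product. Its diagonal part has norm $O_P(p^2)$. The covariance operator of $U_i$ is twice the identity on symmetric matrices, and $\E\langle U_1,U_2\rangle^4\le Cp^4$. Hence the trace of the fourth power of the off-diagonal part has expectation at most $C(b^4p^2+b^3p^4)$. It follows that $\|\mathcal G\|=o_P(bp)$. Now
\[
z_i^\top A^{-1}z_i-\tr A^{-1}=\bar\omega^{-1}(|z_i|^2-p)+\langle U_i,A^{-1}-\bar\omega^{-1}I\rangle ,
\]
and $\|A^{-1}-\bar\omega^{-1}I\|_F^2=O_P(p\kappa)$. The bag mean square of the left side is therefore $O_P(p)+b^{-1}\|\mathcal G\|\,O_P(p\kappa)=o_P(p^2\kappa)$. By \eqref{cs},
\[
\mu=(\tr A^{-1})\,\PP_b(\omega\chi z)+o_P(p\sqrt\kappa).
\]
Put $h=(\omega-\omega_0)\chi$, where the constant $\omega_0$ is chosen so that $\E\,\partial_rh(e,\sigma_*)=0$. This is possible because $\E\rho_1''(e/\sigma_*)>0$. By symmetry, also $\E\,\partial_\sigma h(e,\sigma_*)=0$. The estimating equation $\PP_b\chi z=0$, followed by Lemma \ref{l1} along the segment from $0$ to $\delta_b$, gives
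\[
\PP_b(\omega\chi z)=\PP_b\{h(r,\hat\sigma_b)z\}=\PP_b\{h(e,\sigma_*)z\}+O_P(\kappa).
\]
Given the errors, the last average is Gaussian, so its squared norm is $\kappa\{\E h(e,\sigma_*)^2+o_P(1)\}$. The function $h(\cdot,\sigma_*)$ is not identically zero. Otherwise $\omega(\cdot,\sigma_*)$, which is continuous, nonzero and compactly supported, would take only the values $0$ and $\omega_0$. Since $\tr A^{-1}=p\{\bar\omega^{-1}+o_P(1)\}$, the lower bound on $|\mu|$ follows.

Choose $a$ in the direction of $\hat H_{11}^{-1}\mu$. The shift in \eqref{shift} is then at least $c\zeta$. By Theorem \ref{t1} and \eqref{be}, $\hat F_a^{\rm rw}(0)\ge\Phi(c\zeta_0/(2\tau))-o_P(1)$, whereas $F_{n,a}(0)\to1/2$ uniformly in $a$. Hence $\Delta(\hat F^{\rm rw})$ does not tend to zero. $\square$

\end{document}
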